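# Gap-Dependent Regret in Online Inverse Linear Optimization without Unique Optima: A Comparison-Tree Perspective and Tight Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online inverse linear optimization, a learner infers an agent's linear objective on $\mathbb R^n$ from the agent's choices. Sakaue, Bao, and Tsuchiya (2025) bounded the sum of the suboptimality and estimate losses by $O(1/\Delta^2)$, provided that every decision problem has a unique optimum separated by a gap $\Delta$ and the agent always chooses it. We remove both the uniqueness and the optimality requirement. In every geometry covered by their theorem, one deterministic learner that does not know $\Delta$ attains $O(\Delta^{-1}\ln(2+\min\{N\Delta^2,n/\Delta\}))$, where $N$ counts the rounds with ties. Suboptimal choices and rounds without a gap contribute additive terms. Earlier horizon-free bounds that allow ties grow at least as $\sqrt n$ on the Euclidean ball. We prove matching lower bounds on the ball and the simplex. Our learner inspects the current action set and is not efficient. We show that learners restricted to polynomially many linear-optimization calls lose $\Omega(\sqrt{n/\ln n})$ even when the gap is constant.

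## 1 Introduction

Inverse linear optimization seeks an objective that accounts for observed decisions. In the online version of Bärmann et al. (2017), an agent with an unknown objective $c^*\in\Theta\subseteq\mathbb R^n$ chooses an action $x_t$ from a set $X_t$ in each round $t$. Before seeing $x_t$, a learner predicts $\hat c_t\in\Theta$, which yields a recommendation $\hat x_t\in\arg\max_{x\in X_t}\langle\hat c_t,x\rangle$. The *suboptimality loss* is $\langle\hat c_t,\hat x_t-x_t\rangle$, and the *estimate loss* is $\langle c^*,x_t-\hat x_t\rangle$. Adding them over $T$ rounds gives the *total loss*

$$R_T=\sum_{t=1}^T\langle c^*-\hat c_t,\;x_t-\hat x_t\rangle .$$

Let $K$ bound the diameters of the action sets, and let $\rho$ be the size of $\Theta$ as measured by a strongly convex regularizer (Section 2.1). Sakaue, Bao, and Tsuchiya (2025, Theorem 5.2), henceforth SBT, showed that Follow-The-Regularized-Leader (FTRL) achieves $R_T\le 2^{5/4}K\rho^3/\Delta^2$ if

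$$\langle c^*,x_t-y\rangle\ge\Delta\|x_t-y\|\qquad\text{for all $t$ and all } y\in X_t. \tag{1}$$

As they point out, (1) forces the optimum to be unique, unlike the gap condition of Weed (2018) that motivated it. Two shortest routes of equal length are enough to violate it. Ties also change the nature of the feedback. Under (1), a disagreement with the agent certifies an error of a definite size. With ties, the learner cannot tell whether it has erred at all.

### 1.1 Our Contributions

**A gap-dependent bound that allows ties.** We require the gap only between optimal and non-optimal actions. Let $N$ count the rounds with ties, let $V_\Delta$ count the rounds in which this weaker condition fails, and let $S$ be the agent's cumulative suboptimality. Theorem 5.2 gives one deterministic learner that satisfies

$$R_T=O\left(\frac{K\rho^2}{\Delta}\ln\Big(2+\min\Big\{\frac{N\Delta^2}{\rho^2},\frac{n\rho}{\Delta}\Big\}\Big)+K\Delta V_\Delta+S\right)$$

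for all $\Delta\in(0,\rho]$ simultaneously. Under (1), this is $O(K\rho^2/\Delta)$. With an optimal agent, a constant gap, and arbitrarily many ties, it is $O(K\ln n)$ on the Euclidean ball, where the best previous horizon-free bound is $O(K\sqrt n)$.

**Matching lower bounds.** The logarithm is the price of ties. On the Euclidean ball with $K=1$ and $n\ge\Delta^{-2}$, the minimax total loss is $\Theta(\Delta^{-1}\ln(2+\Delta^2\min\{n,N\}))$. On the simplex with $n\ge\Delta^{-10}$, it grows from $\Theta(\Delta^{-1}\ln n)$ without ties to $\Theta(\Delta^{-1}\ln^2 n)$ with unrestricted ties.

**A separation from oracle-efficient learning.** Unlike FTRL, our learner sees $X_t$ before predicting, and we claim no bound on its running time. Theorem 6.3 shows that the result cannot be obtained in the computational model of SBT. With $Q$ linear-optimization calls per round, the estimate loss can be $\Omega(\sqrt{n/\ln(2Q)})$ at a constant gap.

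### 1.2 Related Work

**Gap-dependent bounds.** Kitaoka (2026) obtains total loss $O(1/\gamma)$ and $O(n\ln(2+1/\gamma))$ under Euclidean normalization and a uniform margin $\gamma$. These results assume unique optima and an optimal agent. We therefore do not regard the rate $1/\Delta$ for unique optima as new (see also Remark 5.3).

**Gap-free bounds.** On the Euclidean ball, Gollapudi et al. (2021) bounded the estimate loss by $O(n\ln T)$ and by $\exp(O(n\ln n))$. Dewasurendra (2026) and Cai et al. (2026) obtained $O(n)$. Sakaue (2026a) obtained the optimal $O(\sqrt n)$, which Gupta et al. (2026) and Zhou (2026) attained efficiently. Sakaue (2026b) handles general domains and suboptimal agents. On the simplex, that bound is $O(G\ln n)$, where the Euclidean diameter $G$ of the action sets can be $K\sqrt n$.

These results allow ties, but their bounds do not improve with a gap. The closest is Sakaue (2026a), whose comparison matrices contribute nothing on tied pairs. Truncating that method at a known gap should therefore help for the expected estimate loss on the ball. We borrow its feature construction in Appendix A to sharpen our logarithm in the Euclidean case. Our proof for general geometries does not use it.

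**Learning from demonstrations.** Joshi et al. (2025) learn finite reward classes without observing mistakes. Dewasurendra (2026) treats infinite classes through covers at geometrically spaced scales. We sum over scales in the same way, but we avoid static covers, whose logarithmic size is linear in $n$.

**Tree-based online learning.** Our learner descends from the standard optimal algorithm of Littlestone (1988) and its real-valued version (Attias et al., 2023). Averaging over random paths follows Rakhlin and Sridharan (2014) and Filmus et al. (2023). Pour et al. (2026) also attach accumulated losses to the hypotheses in a tree. Our analysis runs weighted copies of a mistake-bounded learner, as in Auer and Long (1999) and Ben-David et al. (2009), and lets them abstain, as in Freund et al. (1997).

## 2 Preliminaries

**Notation.** Actions are measured in a norm $\|\cdot\|$ and objectives in its dual $\|\cdot\|_\star$. Let $s_\pm=\max\{\pm s,0\}$, $[m]=\{1,\dots,m\}$, and $\ell^{\rm sub}_{X,x}(c)=\max_{y\in X}\langle c,y-x\rangle$. Asymptotic notation in the formal statements hides only universal constants.

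### 2.1 Problem Setting

We keep the geometric assumptions of SBT. The set $\Theta$ is non-empty, compact, and convex, with $\|\cdot\|_\star$-diameter $D$. A continuous function $\psi\colon\Theta\to\mathbb R$ is $\lambda$-strongly convex with respect to $\|\cdot\|_\star$, and $B>0$ satisfies

$$\max\{2^{5/2}\lambda D^2,\ \max\psi-\min\psi\}\le B^2 .$$

Put $\rho=B/\sqrt\lambda$. We use two examples. *The ball* is the Euclidean unit ball with $\|\cdot\|=\|\cdot\|_2$ and $\rho=2^{9/4}$. *The simplex* is the probability simplex with $\|\cdot\|=\|\cdot\|_\infty$ and $\rho=2^{11/4}\sqrt{\ln n}$.

In round $t$, the learner sees a non-empty compact set $X_t$ of diameter at most $K$ and predicts $\hat c_t\in\Theta$. The recommendation $\hat x_t$ is an arbitrary maximizer of $\hat c_t$ over $X_t$. The learner then observes $x_t\in X_t$. Both $X_t$ and $x_t$ may be chosen adaptively, and $x_t$ need not be optimal. Seeing $X_t$ first is also the order of play in Gollapudi et al. (2021) and Sakaue (2026a).

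In proving upper bounds, we divide actions by $K$, objectives by $\rho$, and $\psi$ by $B^2$. After this *normalization*, $K=\rho=1$, $D\le1/2$, and $\psi$ is $1$-strongly convex with range at most $1$.

### 2.2 A Mistake Bound for FTRL

Fix $\gamma>0$. For a list $\mathbf v=(v_1,\dots,v_m)$ of vectors of norm at most $1$, possibly empty, let

$$w(\mathbf v)=\arg\max_{w\in\Theta}\Big\{\gamma\sum_{i=1}^m\langle w,v_i\rangle-\psi(w)\Big\}.$$

For $c\in\Theta$, call the list *$c$-valid* if $\langle c-w(v_1,\dots,v_{i-1}),v_i\rangle\ge\gamma$ for every $i\in[m]$.

**Proposition 2.1.** *A $c$-valid list has length at most $2/\gamma^2$.*

*Proof.* The standard FTRL bound (Orabona, 2023, Section 7) gives $\sum_i\langle c-w(v_1,\dots,v_{i-1}),v_i\rangle\le1/\gamma+\gamma m/2$. The left side is at least $\gamma m$. ∎

## 3 Comparison-Tree Perspective

This section reduces the total loss on arbitrary action sets to a problem about pairwise comparisons decided by fair coins.

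### 3.1 Trees and Their Values

Call $z\in\mathbb R^n$ *admissible* if $\|z\|\le1$ and $|\langle c,z\rangle|\le\|z\|$ for all $c\in\Theta$. Let $\epsilon_1,\dots,\epsilon_m$ be independent uniform signs. A *tree* of depth $m\ge0$ is a sequence of admissible vectors $z_1,\dots,z_m$ in which $z_i$ is a function of $\epsilon_1,\dots,\epsilon_{i-1}$.

Let $\mathcal H$ be a non-empty set of *hypotheses*. Each $h\in\mathcal H$ carries:

- an objective $c_h\in\Theta$ and a *budget* $b_h\in\mathbb R$;
- a real-valued *payoff* $\phi_h$ on admissible vectors, with $\phi_h(0)=0$;
- an *allowance* $\pi_h(X,x)=\alpha\,\ell^{\rm sub}_{X,x}(c_h)+q_h(X)$, where $q_h\ge0$ and $\alpha\ge1$ is common to all $h$.

A *labeled tree* $\mathcal T$ also assigns a hypothesis $h(\epsilon)$ to each path $\epsilon\in\{\pm1\}^m$. Its *mean* is $\bar c(\mathcal T)=\mathbb E\,c_{h(\epsilon)}\in\Theta$. For $L\colon\mathcal H\to\mathbb R$, define

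$$\operatorname{val}(L,\mathcal T)=\mathbb E\Big[L(h(\epsilon))+\sum_{i=1}^m\phi_{h(\epsilon)}(\epsilon_iz_i)\Big],\qquad \Phi(L)=\sup_{\mathcal T}\operatorname{val}(L,\mathcal T).$$

The supremum ranges over labeled trees of all finite depths. Trees of depth zero show that $L(h)\le\Phi(L)$ for every $h$.

### 3.2 Predicting the Mean of the Most Valuable Tree

**Algorithm 1.** Set $L_0(h)=-b_h$. For $t=1,2,\dots$:

1. Observe $X_t$, and let $U_t(x,\mathcal T)=\operatorname{val}(L_{t-1},\mathcal T)-\mathbb E\,\pi_{h(\epsilon)}(X_t,x)$ for $x\in X_t$.
2. Choose a pair $(x,\mathcal T_t)$ whose value is within $2^{-t}$ of $\sup U_t$, and predict $\hat c_t=\bar c(\mathcal T_t)$.
3. Observe $\hat x_t$ and $x_t$, and set $L_t(h)=L_{t-1}(h)+\langle c_h-\hat c_t,x_t-\hat x_t\rangle-\pi_h(X_t,x_t)$.

**Proposition 3.1.** *Suppose that $\Phi(L_0)<\infty$ and that*

$$2\langle c_h,x-y\rangle-\phi_h(x-y)\le\pi_h(X,x) \tag{2}$$

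*for every $h$, every action set $X$, and all $x,y\in X$ with $x-y$ admissible. Then, for all $h$ and $T$,*

$$\sum_{t=1}^T\langle c_h-\hat c_t,x_t-\hat x_t\rangle\le b_h+\sum_{t=1}^T\pi_h(X_t,x_t)+\Phi(L_0)+1 .$$

*Proof.* Since $L_T(h)\le\Phi(L_T)$, it suffices to prove by induction that $\Phi(L_t)\le\Phi(L_{t-1})+2^{-t}$. Step 2 is well defined because $\sup U_t\le\Phi(L_{t-1})<\infty$. Put $z=x_t-\hat x_t$.

First suppose that $z$ is not admissible. Since $\langle\hat c_t,z\rangle\le0$ and $D\le1/2$, no $c\in\Theta$ has $\langle c,z\rangle>\|z\|$. Hence some $c\in\Theta$ has $\langle c,z\rangle<-\|z\|$, and every $c\in\Theta$ has $\langle c,z\rangle<-\|z\|/2$. It follows that

$$\pi_h(X_t,x_t)\ge\ell^{\rm sub}_{X_t,x_t}(c_h)\ge\|z\|/2\ge\langle c_h-\hat c_t,z\rangle ,$$

so $L_t\le L_{t-1}$ pointwise.

Now suppose that $z$ is admissible. The function $U_t(\cdot,\mathcal T_t)$ equals $\alpha\langle\hat c_t,\cdot\rangle$ plus a constant, so $\hat x_t$ maximizes it. Every labeled tree $\mathcal T'$ therefore satisfies

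$$U_t(\hat x_t,\mathcal T_t)\ge U_t(x_t,\mathcal T')-2^{-t}. \tag{3}$$

Form a tree with root $z$ that continues as $\mathcal T'$ after the sign $+1$ and as $\mathcal T_t$ after the sign $-1$. Pad the shallower side with zero vectors. Apply (2) to $(x_t,\hat x_t)$ on the first side and to $(\hat x_t,x_t)$ on the second, and then use (3):

$$\begin{aligned}
\Phi(L_{t-1})&\ge\tfrac12\big[U_t(x_t,\mathcal T')+2\langle\bar c(\mathcal T'),z\rangle\big]+\tfrac12\big[U_t(\hat x_t,\mathcal T_t)-2\langle\hat c_t,z\rangle\big]\\
&\ge U_t(x_t,\mathcal T')+\langle\bar c(\mathcal T')-\hat c_t,z\rangle-2^{-t}\\
&=\operatorname{val}(L_t,\mathcal T')-2^{-t}.
\end{aligned}$$

Taking the supremum over $\mathcal T'$ completes the induction. ∎

## 4 Theoretical Guarantees for General Trees

Fix a tree $z_1,\dots,z_m$. In this section, $t$ indexes its levels. Write $a_t=\|z_t\|$ and $u_t=z_t/a_t$, with $u_t=0$ if $a_t=0$. For $c\in\Theta$, the *margin* at level $t$ is $s_t=\epsilon_t\langle c,u_t\rangle\in[-1,1]$. We show that no $c$, even one chosen after seeing the signs, collects many large positive margins without also collecting negative ones.

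### 4.1 Guarantee at a Single Scale

For $\tau\in(0,1]$, let

$$F_\tau(c)=\sum_ta_t\big(\mathbf 1\{s_t\ge\tau\}-7\cdot\mathbf 1\{s_t<-\tau/3\}\big).$$

**Lemma 4.1.** *Let each rate $\mu_t\in[0,1/8]$ be a function of $\epsilon_1,\dots,\epsilon_{t-1}$. There is a random variable $Y>0$ with $\mathbb EY=1$ such that the following holds on every path. If $c\in\Theta$ and $M\ge8$ satisfy $M\mu_t\ge1$ whenever $s_t\ge\tau$, then*

$$F_\tau(c)\le\frac{90}{\tau^2}\ln M+15\sum_ta_t\mu_t+5\ln Y .$$

*Proof.* Use the lists of Section 2.2 with $\gamma=\tau/3$. We maintain a finite collection of weighted lists, starting from the empty list with weight $1$. At level $t$, a list $\mathbf v$ computes $y=\langle w(\mathbf v),u_t\rangle$. It is *awake* if $|y|\ge2\gamma$ and *asleep* otherwise. It then creates two children, $(\mathbf v,u_t)$ and $(\mathbf v,-u_t)$. The new weights are its old weight times the following factors.

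| | the list itself | each child |
|---|---|---|
| awake | $1+\frac{a_t}2\epsilon_t\operatorname{sign}(y)-\frac{a_t}4$ | $a_t/8$ |
| asleep | $1-2a_t\mu_t$ | $a_t\mu_t$ |

All factors are non-negative, and the total weight is a positive martingale. Let $Y$ be its final value. The construction depends on neither $c$ nor $M$.

Fix a path, $c$, and $M$. Let $Z_t$ be the sum, over the $c$-valid lists $\mathbf v$ after level $t$, of the weight of $\mathbf v$ times $M^{|\mathbf v|}$, where $|\mathbf v|$ is the length. Then $Z_0=1$, and $Z_m\le M^{18/\tau^2}Y$ by Proposition 2.1.

Consider a $c$-valid list at level $t$. Call it *inaccurate* if $|\langle c,u_t\rangle-y|\ge\gamma$. In that case, one of its children is $c$-valid. We bound the factor by which its contribution to $Z$ changes, counting its new children.

- If it is awake and inaccurate, the factor is at least $1-3a_t/4+Ma_t/8\ge1+a_t/4$.
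- If it is awake and accurate, there are two possibilities. Either $\epsilon_ty\ge2\gamma$ and the factor is $1+a_t/4$, or $\epsilon_ty\le-2\gamma$, in which case $s_t<-\gamma$ and the factor is $1-3a_t/4$.
- If it is asleep and $s_t\ge\tau$, then it is inaccurate. The factor is at least $1-2a_t\mu_t+Ma_t\mu_t\ge1+a_t/4$.
- If it is asleep and $s_t<\tau$, the factor is at least $1-2a_t\mu_t$.

For $a\in[0,1]$ and $\mu\in[0,1/8]$, we have $1+a/4\ge e^{a/5}$, $1-3a/4\ge e^{-7a/5}$, and $1-2a\mu\ge e^{-3a\mu}$. Hence

$$Z_t\ge Z_{t-1}\exp\Big(\frac{a_t}5\big(\mathbf 1\{s_t\ge\tau\}-7\cdot\mathbf 1\{s_t<-\tau/3\}-15\mu_t\big)\Big).$$

Multiplying over $t$ and comparing with the upper bound on $Z_m$ proves the claim. ∎

### 4.2 Guarantee across Scales

Let $\kappa\ge84$ be a sufficiently large universal constant; $84$ suffices outside Appendix A. For an integer $j\ge0$, put $\delta=2^{-j}$ and

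$$G_j(c)=\sum_ta_t\big(s_t\mathbf 1\{s_t\ge\delta\}-\kappa(s_t)_-\big).$$

We bound $G_j$ in several ways, indexed by an integer $k\ge0$. Define

$$\chi_{j,0}(s)=\frac{|s|}2,\quad\Lambda_{j,0}=\ln\frac{2n}\delta,\qquad\text{and}\qquad\chi_{j,k}(s)=2^{-k}\delta,\quad\Lambda_{j,k}=k\quad(k\ge1).$$

The choice $k=0$ charges nothing for a zero margin, so it tolerates any number of ties. The choices $k\ge1$ do not involve the dimension.

**Proposition 4.2.** *There is a universal constant $C$ with the following property. For every tree, there is a random variable $Y\ge1$ with $\mathbb EY\le5$ such that, on every path and for all $c\in\Theta$ and $j,k\ge0$,*

$$G_j(c)-\sum_ta_t\chi_{j,k}(s_t)\le\frac{C\Lambda_{j,k}}\delta+C\ln Y. \tag{4}$$

*For the ball, $\Lambda_{j,0}$ can be replaced by $\ln(2+n\delta^2)$.*

*Proof.* The last sentence is proved in Appendix A. We may assume $\Theta\ne\{0\}$.

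*Step 1: rates.* For each integer $l\ge3$, let $\mu^{(l)}_t=2^{-l}$. We also need a rate $\mu^{(0)}_t$ whose weighted sum is bounded at every depth.

John's theorem (Ball, 1997, Lecture 3) states that a symmetric convex body of dimension $d$ has a linear image lying between the Euclidean balls of radii $1$ and $\sqrt d$. Apply it to $\operatorname{conv}(\Theta\cup-\Theta)$ within its span. This gives coordinates $\tilde c,\tilde u_t\in\mathbb R^d$, with $d\le n$, such that

$$\langle c,u_t\rangle=\tilde c^\top\tilde u_t,\qquad\|\tilde c\|_2^2\le n,\qquad\|\tilde u_t\|_2\le1 .$$

The last inequality uses admissibility. Set

$$A_t=I+\sum_{r<t}a_r\tilde u_r\tilde u_r^\top,\qquad\mu^{(0)}_t=\frac{\|A_t^{-1}\tilde u_t\|_2^2}{8n}\le\frac18 .$$

We use a bounded trace potential, in the spirit of Cai et al. (2026). By the Sherman–Morrison formula,

$$\operatorname{tr}A_t^{-1}-\operatorname{tr}A_{t+1}^{-1}=\frac{a_t\|A_t^{-1}\tilde u_t\|_2^2}{1+a_t\tilde u_t^\top A_t^{-1}\tilde u_t}\ge4n\,a_t\mu_t^{(0)} .$$

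Thus $\sum_ta_t\mu^{(0)}_t\le1/4$.

*Step 2: summing over scales.* Let $Y_{i,l}$ be the variable of Lemma 4.1 for $\tau=2^{-i}$ and the rate $\mu^{(l)}$, where $i\ge0$ and $l\in\{0,3,4,\dots\}$. Put $Y=1+\sum_{i,l}2^{-i-l}Y_{i,l}$. Then $\mathbb EY\le5$ and $\ln Y_{i,l}\le i+l+\ln Y$.

For $s\in[-1,1]$, we have

$$s\mathbf 1\{s\ge\delta\}\le2\sum_{i=0}^j2^{-i}\mathbf 1\{s\ge2^{-i}\},\qquad\sum_{i=0}^j2^{-i}\mathbf 1\{s<-2^{-i}/3\}\le6s_- .$$

Hence $G_j(c)\le2\sum_{i=0}^j2^{-i}F_{2^{-i}}(c)$. If Lemma 4.1 applies at scale $2^{-i}$ with the rate $\mu^{(l_i)}$ and $M=M_i$, we obtain

$$G_j(c)\le\sum_{i=0}^j\Big(180\cdot2^i\ln M_i+30\cdot2^{-i}\sum_ta_t\mu_t^{(l_i)}+10\cdot2^{-i}l_i\Big)+20+20\ln Y. \tag{5}$$

*Step 3: the case $k\ge1$.* Take $l_i=k+6+2(j-i)$ and $M_i=2^{l_i}$. Then $\sum_i2^il_i=O(k/\delta)$ and $30\sum_i2^{-i-l_i}\le2^{-k}\delta$. So (5) gives (4).

*Step 4: the case $k=0$.* Let $P=\sum_ta_t|s_t|$. Since $\tilde c^\top A_t\tilde c\le n+P$, the Cauchy–Schwarz inequality gives

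$$s_t^2\le(n+P)\,\tilde u_t^\top A_t^{-1}\tilde u_t\le(n+P)\|A_t^{-1}\tilde u_t\|_2 .$$

Therefore $M=8n(n+P)^2/\delta^4$ satisfies $M\mu_t^{(0)}\ge1$ whenever $s_t\ge\delta$. Lemma 4.1 holds pathwise, so $M$ may depend on the path and on $c$. With $l_i=0$ and $M_i=M$, inequality (5) yields

$$G_j(c)\le\frac{360}\delta\ln\frac{8n^3}{\delta^4}+\frac{720}\delta\ln(1+P)+35+20\ln Y .$$

Apply $\ln x\le x/b+\ln b$ with $b=1440/\delta$. The second term is then at most $(1+P)/2+(720/\delta)\ln(1440/\delta)$. Since $\sum_ta_t\chi_{j,0}(s_t)=P/2$, this proves (4). ∎

## 5 Gap-Dependent Bound on Total Loss

We now state the gap condition and the main result, in the original units.

**Definition 5.1 (weak $\Delta$-gap).** A pair $(c,X)$ has a *weak $\Delta$-gap* if $\langle c,x-y\rangle\ge\Delta\|x-y\|$ whenever $x\in X$ maximizes $c$ over $X$ and $y\in X$ does not. It has a *tie* if $c$ has more than one maximizer over $X$.

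For a given $c^*$ and $T$, let $N$ count the rounds $t\le T$ in which $(c^*,X_t)$ has a tie. Let $V_\Delta$ count those in which it lacks a weak $\Delta$-gap, and let $S=\sum_{t\le T}\ell^{\rm sub}_{X_t,x_t}(c^*)$. Condition (1) is exactly the case $N=V_\Delta=S=0$.

**Theorem 5.2.** *Under the assumptions of Section 2.1, there is a deterministic learner, depending only on $\Theta$, $\|\cdot\|$, $K$, and $\rho$, with the following guarantee. For every sequence $(X_t,x_t)$, every $T$, every $c^*\in\Theta$, and every $\Delta\in(0,\rho]$,*

$$R_T=O\left(\frac{K\rho^2}{\Delta}\ln\Big(2+\min\Big\{\frac{N\Delta^2}{\rho^2},\frac{n\rho}{\Delta}\Big\}\Big)+K\Delta V_\Delta+S\right).$$

*For the ball, the logarithm can be replaced by $\ln(2+\Delta^2\min\{n,N\})$.*

The restriction $\Delta\le\rho$ loses nothing relative to SBT. If (1) holds with $\Delta>D$, then every prediction has zero loss. The same learner also has $R_T=O(K\rho\sqrt T+S)$ with no gap assumption, as the choice $\Delta=\rho/\sqrt T$ shows.

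**Remark 5.3.** Under (1), the rate $K\rho^2/\Delta$ needs no new learner. SBT (Proposition 4.1) show that FTRL satisfies $R_T\le2^{5/4}\rho\,(\sum_t\|x_t-\hat x_t\|^2)^{1/2}$. Condition (1) gives $\sum_t\|x_t-\hat x_t\|^2\le KR_T/\Delta$, and hence $R_T\le2^{5/2}K\rho^2/\Delta$. Ties break the second inequality.

### 5.1 Proof of Theorem 5.2

Normalize as in Section 2.1. The hypotheses are the triples $h=(c,j,k)$ with $c\in\Theta$ and integers $j,k\ge0$. Put $c_h=c$ and $\delta=2^{-j}$, and let $\nu_0=0$ and $\nu_k=2^{-k}$ for $k\ge1$. For admissible $z\ne0$, write $s=\langle c,z\rangle/\|z\|$. With $C$ from Proposition 4.2, define

$$\begin{aligned}
\phi_h(z)&=4\|z\|\big(s\mathbf 1\{s\ge\delta\}-\kappa s_--\chi_{j,k}(s)\big),\qquad b_h=4C\Lambda_{j,k}/\delta,\\
\pi_h(X,x)&=(4\kappa+12)\,\ell^{\rm sub}_{X,x}(c)+6\delta\,\mathbf 1\{(c,X)\text{ lacks a weak }2\delta\text{-gap}\}+4\nu_k\delta\,\mathbf 1\{(c,X)\text{ has a tie}\}.
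\end{aligned}$$

The gap condition enters only through the following lemma.

**Lemma 5.4.** *These definitions satisfy (2).*

*Proof.* The case $x=y$ is trivial. Otherwise, let $z=x-y$, $a=\|z\|\le1$, and $g=\ell^{\rm sub}_{X,x}(c)$. We must bound $\Gamma=2as-\phi_h(z)$.

If $s\ge\delta$, then $\chi_{j,k}(s)\le s/2$, so $\Gamma\le0$. Assume $s<\delta$ from now on. Since $as_-\le g$,

$$\Gamma\le4\kappa g+4as_++4\nu_ka\delta\le4\kappa g+6a\delta. \tag{6}$$

This proves (2) if $(c,X)$ lacks a weak $2\delta$-gap.

Suppose that it has one. Let $x^\circ$ be a maximizer of $c$ over $X$, taken to be $x$ if $x$ is one. Then $2\delta\|x^\circ-x\|\le g$. There are two cases.

- If $y=x^\circ$ or $y$ is not a maximizer, then
$$as=\langle c,x^\circ-y\rangle-g\ge2\delta\|x^\circ-y\|-g\ge2\delta a-2g .$$
As $s<\delta$, this gives $a\delta\le2g$. Hence $\Gamma\le(4\kappa+12)g$ by (6).
- Otherwise, $y$ is a second maximizer. Then $(c,X)$ has a tie and $s\le0$. The first inequality in (6) gives $\Gamma\le4\kappa g+4\nu_k\delta$. ∎

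*Proof of Theorem 5.2.* Run Algorithm 1. By Proposition 4.2 and Jensen's inequality, every labeled tree satisfies

$$\operatorname{val}(L_0,\mathcal T)\le4C\,\mathbb E\ln Y\le4C\ln5 .$$

Thus $\Phi(L_0)\le 4C\ln 5$, and Proposition 3.1 applies by Lemma 5.4.

Given $\Delta\in(0,1]$, choose $j$ with $2\delta\le\Delta<4\delta$. A weak $\Delta$-gap is also a weak $2\delta$-gap. Applying Proposition 3.1 to $h=(c^*,j,k)$ gives, for every $k\ge0$,

$$R_T=O\big(\Lambda_{j,k}/\Delta+\nu_k\Delta N+\Delta V_\Delta+S\big).$$

For $k=\lceil\log_2(2+N\Delta^2)\rceil$, the first two terms are $O(\Delta^{-1}\ln(2+N\Delta^2))$. For $k=0$, they are $O(\Delta^{-1}\ln(2+n/\Delta))$, or $O(\Delta^{-1}\ln(2+n\Delta^2))$ for the ball. Take the better choice and undo the normalization. ∎

### 5.2 Discussion on the Weak $\Delta$-Gap Condition

Every finite action set has a weak gap for some $\Delta>0$. If each action is either optimal or suboptimal by at least $\Delta'$, as in Weed (2018), then Definition 5.1 holds with $\Delta=\Delta'/K$. This covers integer programs with integer objectives, however many optima they have.

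For a polytope, it suffices to impose the condition on the vertices, even if an optimal agent chooses a non-vertex $x_t$. Run the learner on the vertex set. As feedback, give it a vertex that minimizes $\hat c_t$ over the smallest face containing $x_t$. This vertex is optimal for $c^*$, and the substitution cannot decrease the total loss.

Another natural way to permit ties is to compare an action with its *nearest* optimum, as with the weak sharp minima of Burke and Ferris (1993). That condition is too weak, as we prove in Appendix C.

**Proposition 5.5.** *Consider the ball with $K=1$ and $n\ge8$. For every randomized learner, there is an instance with an optimal agent on which the expected cumulative estimate loss is $\Omega(\sqrt n)$, although every action is suboptimal by at least $1/20$ times its distance to the optimal set.*

## 6 Lower Bounds

Throughout this section, $K=1$ and the agent is optimal. We bound the estimate loss from below. The bounds carry over to the total loss because the suboptimality loss is non-negative.

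### 6.1 The Price of Ties

**Theorem 6.1.** *Let $N\ge0$. For every randomized learner, there is an instance with a weak $\Delta$-gap in every round and ties in at most $N$ rounds on which the expected cumulative estimate loss is*

*(a) $\Omega\big(\Delta^{-1}\ln(2+\Delta^2\min\{n,N\})\big)$ for the ball, if $\Delta\le1/2$ and $n\ge\Delta^{-2}$;*

*(b) $\Omega\big(\Delta^{-1}\ln n\cdot\ln(2+\min\{N\Delta^2/\ln n,\ n\})\big)$ for the simplex, if $\Delta\le1/5$ and $n\ge\Delta^{-10}$.*

Both bounds match Theorem 5.2 up to universal constants, for every $N$. The instances are knockout tournaments in which all players except the champion are tied.

**Lemma 6.2.** *Let $J,r_0\ge1$ be integers and let $\omega\ge\Delta$. Suppose that points $f_{j,y}$, for $j\in[J]$ and $y\in[2^{r_0}]$, have pairwise distances at most $1$. Suppose also that for every $(y_1,\dots,y_J)$, some $c\in\Theta$ satisfies*

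$$\langle c,f_{j,y}\rangle=\omega\,\mathbf 1\{y=y_j\}\qquad\text{for all }j,y .$$

*Then instances of the kind in Theorem 6.1 force an expected estimate loss of $\Omega\big(J\omega\ln(2+\min\{2^{r_0},N/J\})\big)$.*

*Proof.* Let $r$ be the largest integer in $[r_0]$ with $J2^r\le N$, or $r=1$ if there is none. For each $j$, run a balanced knockout tournament on the players $[2^r]$. A match between $y$ and $y'$ is a round with $X_t=\{f_{j,y},f_{j,y'}\}$. A fair coin decides whether the left or the right player wins, and the agent chooses the winner. Let $y_j$ be the champion of tournament $j$, and let $c^*$ correspond to $(y_1,\dots,y_J)$. All coins can be drawn in advance.

The agent is optimal for $c^*$, and every round has a weak $\Delta$-gap. The number of ties is $J(2^r-1-r)\le N$.

In each match, the learner recommends the loser with probability $1/2$. This costs $\omega$ if the winner goes on to become champion, and nothing otherwise. Whether the winner does so is determined by the coins of later matches, so it is independent of the error. Each champion plays $r$ matches, and the expected loss is therefore $Jr\omega/2$. Some fixed outcome of the coins gives at least this much. ∎

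*Proof of Theorem 6.1.* For (a), take $J=\lfloor1/(2\Delta^2)\rfloor$ and $r_0=\lfloor\log_2(n/J)\rfloor\ge1$. Let the $e_{j,y}$ be distinct standard basis vectors. Put $f_{j,y}=e_{j,y}/\sqrt2$ and $c=J^{-1/2}\sum_je_{j,y_j}$. Lemma 6.2 applies with $\omega=1/\sqrt{2J}\ge\Delta$, and $J\omega=\Omega(1/\Delta)$. The construction for (b) is in Appendix B. ∎

### 6.2 Linear-Optimization Oracles Do Not Suffice

Call a learner *$Q$-query* if, before recommending an element of $X_t$, it accesses $X_t$ only through at most $Q$ calls to an oracle that returns a maximizer of a given linear function. The oracle's tie-breaking is part of the instance. Any method that fixes $\hat c_t$ in advance and obtains $\hat x_t$ from the oracle, including FTRL, is $1$-query.

**Theorem 6.3.** *Consider the ball, and let $Q\ge1$ and $n\ge24\ln(2Q)$. For every randomized $Q$-query learner, there is an instance with a weak $\frac1{20}$-gap in every round on which the expected cumulative estimate loss is $\Omega\big(\sqrt{n/\ln(2Q)}\big)$.*

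Theorem 5.2 gives $O(\ln n)$ on such instances. Matching this requires $Q=\exp(\Omega(n/\ln^2n))$.

*Proof.* Let $k\ge1$ be the largest integer for which $d=k^2+\lceil18k^2\ln(2Q)\rceil$ satisfies $1+k+d\le n$. Then $k=\Omega(\sqrt{n/\ln(2Q)})$. Take orthonormal vectors $e_0,\dots,e_k$ and a $d$-dimensional subspace $E$ orthogonal to them, with unit ball $\mathbb B$.

Set $T=k^2$. Draw a uniformly random orthonormal sequence $\sigma_1,\dots,\sigma_T$ in $E$ and, independently, a uniform $i^*\in[k]$. Define

$$y_i=-e_i+\frac1k\sum_{l=1}^ke_l-\frac1ke_0,\qquad X^0=\{y_1,\dots,y_k\}\cup(-3e_0+\mathbb B),$$

$$x_t=\sigma_t-\frac2ke_0,\qquad X_t=X^0\cup\{x_t\},\qquad c^*=e_0+e_{i^*}+\frac2k\sum_{t=1}^T\sigma_t .$$

Under $c^*$, the actions $x_t$ and $y_i$ for $i\ne i^*$ have value $0$. Every other action has value at most $-1$. Moreover, $\|c^*\|_2=\sqrt6$ and $X_t$ has diameter at most $8$. Dividing $c^*$ by $\sqrt6$ and the actions by $8$ thus gives a legal instance with a weak $\frac1{20}$-gap. We compute in the unscaled units.

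The oracle returns $x_t$ only when it is the unique maximizer. Otherwise, it returns a maximizer over $X^0$ by a fixed rule. The mean of the $y_i$ is $-e_0/k$. Mixing this point with $-3e_0+\mathbb B$ shows that

$$\operatorname{conv}X^0\supseteq-\frac2ke_0+\frac1{3k-1}\mathbb B .$$

Hence a query whose component in $E$ is $v$ returns $x_t$ only if $\langle v,\sigma_t\rangle>\|v\|_2/(3k)$.

Condition on the learner's randomness and on $\sigma_1,\dots,\sigma_{t-1}$. Then $\sigma_t$ is uniform on the unit sphere of a subspace of dimension $d'\ge18k^2\ln(2Q)$. For fixed $v$ and $\theta\in(0,1)$, the spherical cap bound (Ball, 1997, Lemma 2.2) gives

$$\Pr[\langle v,\sigma_t\rangle>\theta\|v\|_2]\le e^{-d'\theta^2/2}. \tag{7}$$

A fixed query therefore returns $x_t$ with probability at most $1/(2Q)$.

Consider the queries and the output of the learner when all answers come from $X^0$. These do not depend on $\sigma_t$. By a union bound, the real oracle gives the same answers with probability at least $1/2$. The fixed output equals $x_t$ with probability zero. So $\hat x_t\in X^0$ with probability at least $1/2$.

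The whole interaction is independent of $i^*$, and every action in $X^0$ loses at least $1/k$ on average over $i^*$. The expected loss is thus at least $T/(2k)=k/2$. Fixing a suitable draw of the instance completes the proof. ∎

## 7 Conclusion

A gap-dependent bound on the total loss requires neither unique optima nor an optimal agent. Ties multiply the rate $K\rho^2/\Delta$ by a logarithmic factor, which is unavoidable on the ball and the simplex. They also separate learners that inspect the action set from those that call a linear-optimization oracle polynomially often.

Our upper bound is information-theoretic, since Algorithm 1 optimizes over all finite trees. Theorem 6.3 leaves open whether a polynomial-time learner can attain it when the actions are listed explicitly. It also remains open whether the term $n\rho/\Delta$ inside the logarithm can be replaced by $n\Delta^2/\rho^2$ in every geometry, as it can for the ball.

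## A Proof of the Euclidean Case of Proposition 4.2

After normalization, $\Theta$ still lies in the Euclidean unit ball. We use two known facts.

**Fact A.1 (Sakaue, 2026a, Section 3).** *For an integer $i\ge0$, let $m_i=2\cdot4^i+2$ and $d_i=\binom{n+m_i}{n}$. There are unit vectors $\xi_i(c)\in\mathbb R^{d_i}$ for $\|c\|_2\le1$, and symmetric matrices $H_i(u)$ for $\|u\|_2=1$, such that*

$$\xi_i(c)^\top H_i(u)^p\,\xi_i(c)=\theta\,\beta_p(2^i\langle c,u\rangle)\qquad(p=1,2).$$

*Here $\theta\in[1/2,2]$ depends on $(i,c,u)$, while $\beta_1(y)=\sqrt2\,y^3e^{-y^2}$ and $\beta_2(y)=(y^2+y^4/2)e^{-y^2}$.*

**Fact A.2 (Tropp, 2012, Corollary 3.3 and Lemma 4.3).** *For symmetric matrices $W,H$ and a uniform sign $\epsilon$, we have $\mathbb E\operatorname{tr}\exp(W+\epsilon H-H^2/2)\le\operatorname{tr}\exp W$.*

For $\eta>0$, let

$$W_i=\sum_{t:\,a_t>0}\Big(\eta\epsilon_ta_tH_i(u_t)-\tfrac12\eta^2a_t^2H_i(u_t)^2\Big),\qquad Y_i'=\frac{\operatorname{tr}e^{W_i}}{d_i}.$$

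Iterating Fact A.2 gives $\mathbb EY_i'\le1$. Use $Y_i'$ in place of $Y_{i,0}$ in the definition of $Y$. This leaves the case $k\ge1$ unchanged, and it gives

$$\xi_i(c)^\top W_i\,\xi_i(c)\le\ln\operatorname{tr}e^{W_i}\le\ln d_i+i+\ln Y. \tag{8}$$

Since $|\beta_1(y)|+\beta_2(y)=O(\min\{y^2,1\})$, there is a universal $C_1$ such that, for all $s$,

$$\sum_{i\ge0}2^{-i}\big(|\beta_1(2^is)|+\beta_2(2^is)\big)\le C_1|s| .$$

If $s\in[\delta,1]$, then some $i\in\{0,\dots,j\}$ has $2^is\in[1,2)$. For this $i$, we have $2^{-i}\beta_1(2^is)\ge4\sqrt2e^{-4}s\ge s/10$. Also, $\beta_1$ is odd and non-negative on $[0,\infty)$, $\beta_2$ is even, and $a_t^2\le a_t$. Fact A.1 therefore gives

$$\sum_{i=0}^j2^{-i}\xi_i(c)^\top W_i\,\xi_i(c)\ge\eta\sum_ta_t\Big(\frac{s_t}{20}\mathbf 1\{s_t\ge\delta\}-2C_1(s_t)_--\eta C_1|s_t|\Big).$$

Take $\eta=1/(40C_1)$ and $\kappa\ge40C_1$. Together with (8), this yields

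$$G_j(c)-\frac12\sum_ta_t|s_t|\le\frac{20}\eta\sum_{i=0}^j2^{-i}(\ln d_i+i+\ln Y).$$

Finally,

$$\ln d_i\le m_i\ln\big(e(1+n/m_i)\big)=O\big(4^i(\ln(2+n\delta^2)+j-i)\big).$$

The preceding sum is thus $O(\delta^{-1}\ln(2+n\delta^2)+\ln Y)$. ∎

## B Proof of Theorem 6.1(b)

Let $p\ge2$ be the largest power of two with $p\le1/(12\Delta^2)$. Let $\Xi$ be a multiset of $p^4$ vectors in $\{\pm1\}^p$ such that a uniform $\xi\in\Xi$ has $4$-wise independent uniform coordinates. To obtain one, evaluate each polynomial of degree at most three over $\mathbb F_p$ at all field elements, and keep one bit of each value.

For $v\in\mathbb R^p$, we have $\mathbb E\langle v,\xi\rangle^2=\|v\|_2^2$ and $\mathbb E\langle v,\xi\rangle^4\le3\|v\|_2^4$. Hölder's inequality then gives

$$\mathbb E|\langle v,\xi\rangle|\ge\|v\|_2/\sqrt3\ge\|v\|_1/\sqrt{3p}.$$

The left side is the support function of the compact convex set $\{\mathbb E[\beta(\xi)\xi]:\beta\colon\Xi\to[-1,1]\}$. The right side is that of the cube $[-1,1]^p/\sqrt{3p}$. Hence, for each $\sigma\in\{\pm1\}^p$, some $\beta_\sigma\colon\Xi\to[-1,1]$ satisfies $\mathbb E[\beta_\sigma(\xi)\xi]=\sigma/\sqrt{3p}$.

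Let $r_0=\lfloor\log_4(n/p^4)\rfloor$. Since $p^4\le n^{4/5}$ and $n^{1/5}\ge25$, we have $r_0\ge1$ and $r_0=\Theta(\ln n)$. Let $H$ be a $\pm1$ Hadamard matrix of order $2^{r_0}$. Index $4^{r_0}p^4\le n$ coordinates by the triples

$$(u,\xi,\zeta)\in[2^{r_0}]\times\Xi\times\{\pm1\}^{r_0},$$

and set the remaining coordinates to zero. Index $J=r_0p$ tournaments by the pairs $(l,i)\in[r_0]\times[p]$, and define

$$f_{(l,i),y}(u,\xi,\zeta)=\tfrac12\,\zeta_l\,\xi_i\,H_{y,u}.$$

These points have pairwise $\ell_\infty$-distances at most $1$.

Given champions $y_{(l,i)}$, let $c$ be the following probability distribution on the coordinates. Draw $u$ and $\xi$ uniformly and independently. Given them, draw the signs $\zeta_l$ independently with means $\beta_{\sigma(l,u)}(\xi)$, where $\sigma(l,u)=(H_{y_{(l,i)},u})_{i\in[p]}$. Then $\mathbb E[\zeta_l\xi_i\mid u]=H_{y_{(l,i)},u}/\sqrt{3p}$. The rows of $H$ are orthogonal, so

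$$\langle c,f_{(l,i),y}\rangle=\frac{\mathbf 1\{y=y_{(l,i)}\}}{\sqrt{12p}} .$$

Lemma 6.2 applies with $\omega=1/\sqrt{12p}\ge\Delta$. The claim follows from $J\omega=\Theta(\Delta^{-1}\ln n)$, $J=\Theta(\Delta^{-2}\ln n)$, and $r_0=\Theta(\ln n)$. ∎

## C Proof of Proposition 5.5

Let $T=\lfloor(n-1)/7\rfloor$ and $\varepsilon=T^{-1/2}$. Take orthonormal vectors $e_0,\dots,e_T$ and a $6T$-dimensional subspace orthogonal to them. In this subspace, take a maximal set of unit vectors with pairwise inner products at most $1/2$. The corresponding caps cover the sphere, so by (7) the set has at least $e^{6T/8}\ge2^T$ elements. Choose distinct elements $u(\tau)$ for $\tau\in\{\pm1\}^T$.

Draw $\sigma\in\{\pm1\}^T$ uniformly, and set

$$c^*=e_0+u(\sigma)+\varepsilon\sum_{t=1}^T\sigma_te_t,\qquad y_{t,\tau}=-\tau_te_t+8\varepsilon\big(u(\tau)-\tfrac34e_0\big),$$

$$X_t=\{\pm e_t\}\cup\{y_{t,\tau}:\tau\in\{\pm1\}^T\},\qquad x_t=\sigma_te_t .$$

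The actions $x_t$ and $y_{t,\sigma}$ have value $\varepsilon$, and all others have value at most $-\varepsilon$. Every action is within $10\varepsilon$ of $e_t$ or $-e_t$. Each of these two is within $10\varepsilon$ of an optimal action. Thus every action is suboptimal by at least $1/10$ times its distance to the optimal set.

The sets $X_t$ do not depend on $\sigma$, so $\sigma_t$ is independent of $\hat x_t$. A fixed action can be optimal for at most one value of $\sigma_t$. Each round therefore costs at least $\varepsilon$ in expectation, for a total of $\sqrt T$. Divide $c^*$ by its norm $\sqrt3$ and the actions by $22$, and fix a suitable $\sigma$. Since $10\sqrt3\le20$, this is the required instance. ∎
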